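# Model Averaging with Unbounded In-Degree in Almost Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian model averaging over the networks on $N$ variables that respect an ordering and have in-degree at most $k$ enumerates about $N^k$ parent sets per node. We show that the bound $k$ can be dropped when the data are drawn from the prior. Take the K2 parameter prior and any modular structure prior. From $m$ records we construct a single network whose expected Kullback–Leibler error, relative to the average over *all* structures consistent with the ordering, is at most $\varepsilon$ per variable. With $\Lambda=O(\varepsilon^{-1}\log(Nm))$, the construction takes time $mN^{O(\log\Lambda)}$ and the network has in-degree $\Lambda^{O(1)}$. For polynomial $m$ and constant $\varepsilon$, this reduces the cost from $N^{\Theta(\log N)}$ to $N^{O(\log\log N)}$. The guarantee holds at every sample size, against the average computed from the same records. The exponent is optimal up to a constant factor when the structure prior is a black box, and we prove a matching low-degree barrier for an explicit prior. For the uniform prior on dense networks, the same running time suffices to average over all orderings as well.

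**Keywords:** Bayesian networks, Bayesian model averaging, average-case complexity, feature selection

## 1. Introduction

A Bayesian who is uncertain about the structure of a network should predict by averaging over structures. Dash and Cooper (2004) showed that, given an ordering of the $N$ variables and a bound $k$ on the in-degree, this average is itself one Bayesian network. They identified two obstacles to using it: construction is exponential in $k$, and the resulting network is too dense. Their remedy was to merge small, high-scoring parent sets into a sparse summary network. It has no error guarantee, but it performed well on randomly generated networks, including ones with in-degree far above $k$.

We ask whether both obstacles disappear when the data really come from the prior. Can one quickly build a sparse network that predicts as well as the average with no in-degree bound, using no more data than the average does?

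The last requirement is the difficult one. With $m$ records, a binary node with $\log_2 m$ nearly uniform parents has about one record per row of its table. The table cannot be estimated, and the correlation of each parent with the child is no larger than the sampling noise. The model average nevertheless gains a constant amount of log score on such a node. To reproduce that gain by enumeration takes time $N^{\Theta(\log m)}$.

The factorization behind exact averaging is due to Buntine (1991) and was developed by Friedman and Koller (2003). Koivisto and Sood (2004) also sum over orderings, in time exponential in $N$. Pruning, sampling and the enumeration of near-optimal networks (Madigan and Raftery, 1994; Madigan and York, 1995; Liao et al., 2018) come without running-time guarantees of the kind sought here. Bhattacharyya et al. (2024) obtain efficient averaging-based learners for restricted classes, such as trees and networks with a known chordal skeleton.

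For worst-case tables, learning one node includes the junta problem, where faster algorithms improve the constant in the exponent of $N^k$ (Mossel et al., 2004; Valiant, 2015). There is cryptographic evidence against polynomial time (Vardi, 2026). Random targets are easier under the uniform distribution, because they leave low-order correlations (Blum and Langley, 1997; Jackson and Servedio, 2005). Perturbing the input distribution has a similar effect (Kalai and Teng, 2008; Chandrasekaran and Klivans, 2025). These average-case and smoothed results are the closest to ours. They draw enough samples to make individual correlations stand out, whereas we must work with the sample that the model average has, and with predecessors generated by an arbitrary graph.

Our contributions are these: (1) we recover the partition of the records induced by an unknown parent set, even with a constant number of records per table row and arbitrarily correlated irrelevant variables (Theorem 1); (2) we approximate the unbounded model average by one sparse network, in almost polynomial time and at every sample size (Theorem 2, the main result); (3) we remove the ordering for the uniform prior on dense networks (Theorem 3); and (4) we prove lower bounds with the same exponent (Theorems 4 and 5).

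Section 2 fixes notation and recalls the exact average. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the limitations and open questions.

## 2. Previous Results

### 2.1 Assumptions and Notation

The variables are $X_1,\dots,X_N$, with $N\ge2$. Variable $X_i$ has $r_i$ states, where $2\le r_i\le R$ and $R$ is a constant. A partial ordering $\pi$ is given, and $A_i$ is the set of variables strictly preceding $X_i$. The database $D$ holds $m\ge1$ complete records, and record $m+1$ is to be predicted. Logarithms are natural unless marked, and arithmetic has unit cost.

**Assumption 1 (K2 parameter prior)** *Given the structure, the rows of the conditional probability tables are independent and uniform on their simplices.*

**Assumption 2 (Modular structure prior)** *The parent sets $S_i\subseteq A_i$ are independent. Each probability $p_i(S)=P(S_i=S)$ can be evaluated in unit time.*

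**Assumption 3 (Data from the prior)** *The structure and tables are drawn from the prior, and the $m+1$ records are then drawn independently from the resulting network.*

Given $\varepsilon\in(0,1)$, put
$$\Lambda=C_0\,\varepsilon^{-1}\log(Nm),$$
where $C_0$ is a sufficiently large constant depending only on $R$. Then $\Lambda$ exceeds every fixed multiple of $\log(Nm)$ that occurs below, and every error term $O(1/\Lambda)$ is at most $\varepsilon$. We do not optimize powers of $\Lambda$.

A set $F$ of variables induces a partition $\Pi_F$ of the records, in which two records share a class if they agree on $F$. We also admit a formal parent set $\bot$, on which no two records agree.

### 2.2 Exact Averaging Under an Ordering

Given a parent set $F$ and a new case $x$, let $G$ be the set of training records agreeing with $x$ on $F$. Let $n_G=|G|$, and let $n_{Gv}$ count the members with $X_i=v$. Integrating out the table gives the prediction and the posterior weight (Cooper and Herskovits, 1992)
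$$\tilde\theta_i^F(v\mid x)=\frac{n_{Gv}+1}{n_G+r_i},\qquad
P(S_i=F\mid D)\propto p_i(F)\prod_{G\in\Pi_F}\frac{(r_i-1)!\prod_v n_{Gv}!}{(n_G+r_i-1)!}.\tag{1}$$
In particular, $\tilde\theta_i^\bot$ is uniform. The posterior factorizes over nodes, which yields the summary network of Dash and Cooper (2004):
$$P(x\mid D)=\prod_i b_i(x_i\mid x),\qquad b_i=\sum_{S\subseteq A_i}P(S_i=S\mid D)\,\tilde\theta_i^S .\tag{2}$$

For a data-dependent table $q_i$, let $\mathrm{Risk}_i(q_i)$ be its expected log loss on $X_i$ in record $m+1$. If $Q=\prod_iq_i$ respects $\pi$, then
$$E\,\mathrm{KL}\big(P(\cdot\mid D)\,\|\,Q\big)=\sum_i\big[\mathrm{Risk}_i(q_i)-\mathrm{Risk}_i(b_i)\big],\tag{3}$$
and every summand is nonnegative. An *oracle* who is told the structure has risk $\mathrm{Risk}_i^*=\mathrm{Risk}_i(\tilde\theta_i^{S_i})$. Conditioning reduces entropy, so $\mathrm{Risk}_i^*\le\mathrm{Risk}_i(b_i)$.

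### 2.3 Probabilistic Tools

We use three standard inequalities.

- Bounded nondecreasing functions of independent real variables are nonnegatively correlated (Harris, 1960).
- If changing the $l$-th of several independent arguments moves a function by at most $c_l$, then the function deviates from its mean by $t$ or more with probability at most $2\exp(-2t^2/\sum_l c_l^2)$ (McDiarmid, 1989).
- The centered mean of $h$ draws without replacement from a population in $[0,\Lambda]$ has moment generating function at most $\exp(t^2\Lambda^2/(8h))$ (Hoeffding, 1963).

We also need an elementary property of the prior.

**Lemma 1** *Fix a structure, a topological order and a set $J$ of variables. Two distinct records agree on $J$ with probability at most $(2/3)^{|J|}$. This remains true given all data columns that precede the first member of $J$.*

**Proof:** Generate the data column by column. Given the earlier columns, the records agree on $X_i$ with probability $2/(r_i+1)$ if they agree on $S_i$, and $1/r_i$ otherwise. Both are at most $2/3$. $\square$

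## 3. Model Averaging with Unbounded In-Degree

We guess $O(\log\Lambda)$ of a node's parents. A correct guess divides the records into cells that use disjoint rows of the table, so the cells are independent experiments. Together they support a test for the remaining parents. That test is dominated by the most frequent parent configurations, on which an irrelevant variable may imitate a parent perfectly. We therefore identify those configurations, remove their records, and repeat.

### 3.1 A Test for Parents

In this subsection and the next, fix the values of at most $N$ variables, called *features*, on records $1,\dots,n$, where $n\le m$. These values are arbitrary. A child $Y$ has a parent set $S$ of at most $\Lambda$ features, and its table and values are drawn as in Assumptions 1 and 3. We call the classes of $\Pi_S$ *blocks*.

Put $y_a=1$ if $Y$ takes its first state in record $a$, put $y_a=-1$ if it takes its second, and otherwise let $y_a$ be a fair random sign. Given the table, the signs in a block $B$ are independent with a common mean $\mu_B$. The $\mu_B$ are independent and symmetric. If $Y$ has $r$ states, then $E\mu_B^2=2/(r(r+1))\ge\kappa:=R^{-2}$.

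Fix a set $J$ of features, the *seed*. We call the classes $u$ of $\Pi_J$ *cells* and give them weights $w_u=|u|/n$.

**Definition 1 (Good seed)** *The seed is good if $J\subseteq S$ and $\sum_uw_u^2\le\Lambda^{-110}$.*

For a set $W$ of records, let $c_u(W,F)$ count the ordered pairs in $W\cap u$ that agree on $F$, including pairs $(a,a)$. Define
$$\Delta_W(i\mid F)=\sum_uw_u\left(1-\frac{c_u(W,F\cup\{i\})}{c_u(W,F)}\right).$$
Here and below, cells that miss $W$ are omitted. The unknown quantity $\Delta_W(i\mid S)$ measures how much feature $i$ splits the blocks.

Let $\phi$ clip its argument to $[-1,1]$, and set
$$\gamma=\Lambda^{-22},\qquad\lambda=\frac{\kappa\gamma}{12R},\qquad z=\frac{\lambda\kappa\gamma}{16}\ge\Lambda^{-45},\qquad s_l=\frac{2^l}{\sqrt\lambda}.$$
Let $\sigma_{uv}$ be the sum of $y_a$ over the records of $W\cap u$ in which feature $i$ equals $v$. Let $\sigma'_{uv}$ be the sum over the other records of $W\cap u$. Our statistic is
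$$Z(W,i)=\sum_uw_u\sum_{l=0}^{\lceil\log_2n\rceil}\sum_v\phi(\sigma_{uv}/s_l)\,\phi(\sigma'_{uv}/s_l).\tag{4}$$
Feature $i$ *passes on $W$* if $Z(W,i)<z$.

**Lemma 2** *Let $J$ be good and let $W$ be fixed. If $i\in S$, then $EZ(W,i)=0$. If $\Delta_W(i\mid S)\ge\gamma$, then $EZ(W,i)\ge2z$. For every $i$,*
$$P\big(|Z(W,i)-EZ(W,i)|\ge z\big)\le2\exp(-\Lambda^{18}/2).$$

**Proof:** Each factor in Equation 4 has mean zero by symmetry. If $i\in S$, the two factors depend on disjoint sets of blocks, so their product has mean zero.

For general $i$, write $y_a=\mathrm{sign}(\mu_B+V_a)$ with independent $V_a$ uniform on $[-1,1]$. Both factors are nondecreasing in all the $\mu_B$ and $V_a$. By Harris's inequality, every term has nonnegative mean.

Fix a cell. Put $c=c_u(W,S)$ and $d_u=1-c_u(W,S\cup\{i\})/c$. Signs are correlated only within blocks, so
$$\sum_vE\,\sigma_{uv}\sigma'_{uv}\ge\kappa d_uc .$$
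Each of $\sigma_{uv},\sigma'_{uv}$ is a sum of independent symmetric block contributions bounded by $|B\cap W|$. Its fourth moment is therefore at most $3c^2$.

Since $1\le c\le n^2$, some $l$ has $t:=c/s_l^2\in(\lambda/4,\lambda]$. For all real $\xi,\xi'$ we have $|\xi\xi'-\phi(\xi)\phi(\xi')|\le\xi^4+\xi'^4$. Hence the sum over $v$ at this $l$ has mean at least
$$\kappa d_ut-6Rt^2\ge\kappa t(d_u-\gamma/2).$$
That mean is also nonnegative, so it is at least $(\kappa\lambda/4)(d_u-\gamma/2)$. Summing over cells proves the second claim.

Finally, every block lies within one cell. The cells thus contribute independently, and cell $u$ contributes at most $\Lambda w_u$ in absolute value. McDiarmid's inequality gives the last claim. $\square$

### 3.2 Recovering the Parent Partition

For a partition $\Pi$, let $\mathrm{err}(i\mid\Pi)$ be the smallest number of records whose deletion makes feature $i$ constant on every class. It is computed by keeping the most frequent value in each class. The two greedy loops below adapt the set-cover approach to feature selection (Haussler, 1988; Almuallim and Dietterich, 1994).

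**Procedure 1 (Growing a seed)**

*Given:* a set $A$ of allowed features and a seed $J\subseteq A$.

*Do:*

1. Let $W=\{1,\dots,n\}$. Repeat for $T=\lfloor2\log_2n\rfloor+1$ rounds:

   (a) Find the features of $A$ that pass on $W$.

   (b) Let $F=\emptyset$. While a passing feature has $\Delta_W(i\mid F)>\Lambda^{-11}$, add it to $F$.

   (c) Partition each $W\cap u$ by the values of $F$. Declare every part of size at least $c_u(W,F)/(4|u|)$ a *group*. Then remove these groups from $W$.

2. Let $\hat\Pi$ consist of all the groups, with the remaining records as singletons.

3. Keep the features $i\in A$ with $\mathrm{err}(i\mid\hat\Pi)\le\Lambda^{-8}n$.

4. Let $F=\emptyset$. While a kept feature has $\mathrm{err}(i\mid\Pi_F)>\Lambda^{-4}n$, add it to $F$. Return $F$.

**Theorem 1** *Procedure 1 always takes time $nN\Lambda^{O(1)}$ and returns at most $\Lambda^5$ features. If $J$ is good, then with probability at least $1-e^{-\Lambda}$ the following holds simultaneously for all $A\supseteq S$: for the returned set $F$, the partitions $\Pi_F$ and $\Pi_S$ coincide after deleting at most $3\Lambda^{-3}n$ records.*

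**Proof:** *Sizes.* In step 1(b), the potential $\sum_uw_u\log c_u(W,F)$ lies in $[0,2\log n]$. Adding $i$ lowers it by at least $\Delta_W(i\mid F)$, so $|F|\le\Lambda^{12}$.

In step 4, adding $i$ raises the empirical entropy of $\Pi_F$ by at least $\mathrm{err}(i\mid\Pi_F)/n$, because any distribution $p$ has entropy at least $1-\max_vp_v$. Hence $|F|\le\Lambda^4\log n\le\Lambda^5$. The time bound follows.

*Correctness of the tests.* Given the feature values and $J$, each set $W$ is determined by the sets $F$ of the earlier rounds. It therefore belongs to a family that depends on neither $Y$ nor $A$ and has at most $T(N+1)^{T\Lambda^{12}}\le e^{\Lambda^{14}}$ members. Apply Lemma 2 and a union bound. With probability at least $1-e^{-\Lambda}$, on every such $W$ all members of $S$ pass and all passing features satisfy $\Delta_W(i\mid S)<\gamma$. Assume this event.

*One round.* At the end of step 1(b), write $c_F,c_S,c_{FS}$ for $c_u(W,F)$, $c_u(W,S)$, $c_u(W,F\cup S)$, and put
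$$\eta_u=(1-c_{FS}/c_F)+(1-c_{FS}/c_S).$$
A pair that disagrees on a set disagrees on one of its members. Consequently
$$\sum_uw_u\eta_u\le\sum_{i\in S}\Delta_W(i\mid F)+\sum_{i\in F}\Delta_W(i\mid S)\le2\Lambda^{-10}.\tag{5}$$
Call a cell *spoiled* if $\eta_u>1/8$ in some round. Since $T\le\Lambda$, spoiled cells contain at most $16\Lambda^{-9}n$ records.

In an unspoiled cell, $c_F$ and $c_S$ are within a factor $8/7$ of each other. If $W'$ is the set left after the round, step 1(c) ensures $c_u(W',F)\le c_F/4$. Therefore
$$c_u(W',S)\le c_F/4+(c_S-c_{FS})\le\left(\tfrac27+\tfrac18\right)c_S<c_S/2.$$
Initially $c_S\le n^2$, so after $T$ rounds every record of an unspoiled cell belongs to a group.

*Accuracy of the groups.* Fix a round and an unspoiled cell. For $a\in W\cap u$, let $G(a)$ be its part in step 1(c), and let $B(a)$ be the intersection of its block with $W$. Then
$$\sum_a|G(a)\triangle B(a)|=(c_F-c_{FS})+(c_S-c_{FS})\le\tfrac87\eta_uc_F .$$
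For each new group $G$, choose $B_G$ among the sets $B(a)$, $a\in G$, to minimize $|G\triangle B_G|$. Since $|G|\ge c_F/(4|u|)$,
$$\sum_G|G\triangle B_G|\le5\eta_u|u|.$$
Let $\mathcal E$ be the union of the spoiled cells and of these symmetric differences over all rounds. By Equation 5, $|\mathcal E|\le26\Lambda^{-9}n\le\Lambda^{-8}n$.

Outside $\mathcal E$, the partitions $\hat\Pi$ and $\Pi_S$ coincide. Indeed, two such records in one group $G$ both lie in $B_G$. Conversely, suppose $a,b\notin\mathcal E$ share a block, and $a$ enters a group $G$ no later than $b$ is removed. Then $a\in B_G$, hence $b\in B_G$, hence $b\in G$.

*The returned set.* It follows that step 3 keeps all of $S$, and that every kept feature has $\mathrm{err}(i\mid\Pi_S)\le2\Lambda^{-8}n$. When step 4 stops, every $i\in S$ has $\mathrm{err}(i\mid\Pi_F)\le\Lambda^{-4}n$. Deleting at most
$$2|F|\Lambda^{-8}n+|S|\Lambda^{-4}n\le3\Lambda^{-3}n$$
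records therefore makes each of $\Pi_F,\Pi_S$ refine the other. $\square$

### 3.3 The Summary Network

We choose among candidate parent sets by their leave-one-out loss. Fix a node $X_i$. For a set $I$ of records, let $\ell_I(F,a)$ be the log loss on record $a$ of $\tilde\theta_i^F$ trained on $I\setminus\{a\}$. It lies in $[0,\Lambda]$. With counts taken in $I$,
$$L_I(F):=\sum_{a\in I}\ell_I(F,a)=\sum_{G}\Big[n_G\log(n_G+r_i-1)-\sum_vn_{Gv}\log n_{Gv}\Big].\tag{6}$$
This depends on $F$ only through its partition. Deleting one record lowers each of the two bracketed terms of its class by an amount between $0$ and $1+\log(m+R)$. Thus **one deletion changes $L_I(F)$ by at most $\Lambda$**.

From now on, write $[n]=\{1,\dots,n\}$ and set
$$n=m-\lfloor m\Lambda^{-3}\rfloor,\qquad j=\lceil300\log\Lambda\rceil,\qquad K=\lceil\log_{3/2}((m+1)^2\Lambda^3)\rceil\le\Lambda .$$

**Lemma 3** *Let $m\ge\Lambda^{120}$. Let $\hat F$ be $\bot$ or a set of at most $\Lambda^5$ variables other than $X_i$, chosen using only the first $n$ records and independent randomness. Then*
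$$\mathrm{Risk}_i(\tilde\theta_i^{\hat F})-\mathrm{Risk}_i^*\le\frac{E\big[L_{[n]}(\hat F)-L_{[n]}(S_i)\big]}{m+1}+O(\Lambda^{-2}),$$
*where $\tilde\theta_i^{\hat F}$ is trained on all $m$ records.*

**Proof:** Let $I=[m+1]$ and $h=m+1-n\ge\Lambda^{117}$. The last $h$ records are exchangeable given $\hat F$ and the first $n$. So the risk of $\tilde\theta_i^{\hat F}$ is the expected average of $\ell_I(\hat F,a)$ over $a>n$.

Given the multiset of all records, the last $h$ are a uniform sample without replacement. There are at most $e^{\Lambda^6}$ possible sets $F$. By Hoeffding's bound,
$$E\max_F\Big[\frac1h\sum_{a>n}\ell_I(F,a)-\frac{L_I(F)}{m+1}\Big]\le\Lambda\sqrt{\frac{\Lambda^6}{2h}}\le\Lambda^{-2}.$$
Exchangeability given the structure also yields $\mathrm{Risk}_i^*=EL_I(S_i)/(m+1)$. Replacing $I$ by $[n]$ in the two scores costs at most $2\Lambda h/(m+1)=O(\Lambda^{-2})$. $\square$

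**Procedure 2 (Summary table $q_i$)**

*Given:* $D$, $A_i$, $p_i$ and $\varepsilon$.

*Do:*

1. If $m<\Lambda^{120}$, list the sets $S\subseteq A_i$ of size at most $K$, with priors $p_i(S)$. Assign the remaining prior mass to $\bot$. Compute the posterior on this list by Equation 1. Draw $\lceil\Lambda(m+R)^2\rceil$ entries independently from it, and let $q_i$ be the average of their tables.

2. Otherwise, list $\bot$, all subsets of $A_i$ of size at most $j$, and the output of Procedure 1 with $A=A_i$ for every seed of size $j$. Let $\hat F$ minimize $L_{[n]}$ over the list, and let $q_i=\tilde\theta_i^{\hat F}$.

**Theorem 2** *Under Assumptions 1–3, for every $m$ and $\varepsilon$, Procedure 2 constructs a network $Q=\prod_iq_i$ in time $mN^{O(\log\Lambda)}$ with $\mathrm{Risk}_i(q_i)\le\mathrm{Risk}_i(b_i)+\varepsilon$ for every $i$. Hence*
$$E\,\mathrm{KL}\big(P(\cdot\mid D)\,\|\,Q\big)\le\varepsilon N .$$
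*The network has in-degree $\Lambda^{O(1)}$, and $Q(x)$ can be evaluated in time $N\Lambda^{O(1)}$. If $m\ge\Lambda^{120}$, then $\mathrm{Risk}_i(q_i)\le\mathrm{Risk}_i^*+\varepsilon$ for every fixed structure consistent with $\pi$.*

**Proof:** By Lemma 1, when $|S_i|>K$, all $m+1$ records are distinct on $S_i$ except with probability $\Lambda^{-3}$. When they are distinct, their values of $X_i$ are independent and uniform.

*Small samples.* Modify the model so that $X_i$ is independent and uniform whenever $|S_i|>K$. This changes the joint law of the columns of $A_i$ and $X_i$ by at most $\Lambda^{-3}$ in total variation. The posterior average $b_i'$ over the list in step 1 is Bayes optimal for the modified model. Both $b_i$ and $b_i'$ have losses in $[0,\Lambda]$, so
$$\mathrm{Risk}_i(b_i')\le\mathrm{Risk}_i(b_i)+2\Lambda^{-2}.$$

Now fix all the records. Over the random draws, $q_i$ has mean $b_i'$ and variance at most $1/(\Lambda(m+R)^2)$. Both $q_i$ and $b_i'$ are at least $1/(m+R)$. Therefore
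$$E\log\frac{b_i'}{q_i}\le E\,\frac{b_i'-q_i}{q_i}=E\,\frac{(b_i'-q_i)^2}{b_i'q_i}\le\frac1\Lambda .$$

*Large samples.* Fix the structure. If $|S_i|\le j$, then $S_i$ is on the list. If $|S_i|>K$, then $\bot$ has the same score as $S_i$ except with probability $\Lambda^{-3}$.

Otherwise fix a $j$-element subset $J\subseteq S_i$. By Lemma 1 and Markov's inequality,
$$P(J\text{ is not good})\le\Lambda^{110}\big(1/n+(2/3)^j\big)\le\Lambda^{-8}.\tag{7}$$
Condition on the columns of $A_i$ and apply Theorem 1. When it succeeds, the deletion bound shows that the output $F$ satisfies
$$L_{[n]}(F)\le L_{[n]}(S_i)+6\Lambda^{-2}n.\tag{8}$$
In all three cases, $\hat F$ satisfies Equation 8 except with probability $\Lambda^{-3}$. Scores always lie in $[0,\Lambda n]$, so Lemma 3 gives $\mathrm{Risk}_i(q_i)\le\mathrm{Risk}_i^*+O(\Lambda^{-2})$.

*Cost.* In step 1, $K=O(\log\Lambda)$. Both lists thus have $N^{O(\log\Lambda)}$ entries, and each entry costs $mN\Lambda^{O(1)}$. Each $q_i$ averages $\Lambda^{O(1)}$ tables on $\Lambda^{O(1)}$ variables. We store the observed configurations of each table in a trie; all its other rows are uniform. $\square$

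### 3.4 Averaging Over Orderings

Suppose now that the variables are binary and no ordering is given. Replace Assumption 2 by the uniform prior on pairs consisting of a total ordering and a consistent structure of in-degree at most $k$. Equivalently, the ordering is uniform, and each node independently chooses a uniform set of at most $k$ predecessors. The average $P(\cdot\mid D)$ then ranges over all directed acyclic graphs of in-degree at most $k$.

We build an ordering from its sources, as is done for linear models with equal noise variances (Chen et al., 2019). Here the known constant is $2/3$, the probability that two records agree on a child when they agree on its parents.

**Theorem 3** *For this prior, with $k\ge1000\log N$ and $\Lambda^8\le N$, a network $Q$ of in-degree $\Lambda^{O(1)}$ satisfying $E\,\mathrm{KL}(P(\cdot\mid D)\|Q)\le\varepsilon N$ can be constructed in time $mN^{O(\log\Lambda)}$.*

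**Proof:** The oracle's total risk is at most that of the model average. It suffices to come within $O(N/\Lambda)$ of the oracle.

*Case 1: $2^k>m\Lambda$.* Return the uniform distribution. The oracle's prediction of $X_i$ is also uniform unless the test record agrees with a training record on $S_i$. We show that this has probability $O(1/\Lambda)$ for every position beyond $N/\Lambda$ in the ordering.

Put $k_0=\lceil\log_2(m\Lambda)\rceil$ and $h=\lceil3\log\Lambda\rceil$. Both are at most $\min(k,\Lambda)$. Comparing successive binomial coefficients shows that a node in position $t$ has fewer than $l$ parents with probability $O(l/t)$, for any $l\le k$.

Choose a random $k_0$-subset $S'$ of $S_i$, and a random $h$-subset of the parents of each member of $S'$. Each is a uniform subset of the relevant predecessors. Except with probability $O(1/\Lambda)$, all these subsets exist and every member of $S'$ lies beyond position $N/\Lambda^3$. Except with a further probability $O(\Lambda^7/N)$, the $h$-subsets are disjoint from each other and from $S'$.

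Fix such a structure. Two records agree on a node with conditional probability $\frac12(1+\frac13\mathbf 1[\text{they agree on its parents}])$. The probability of agreement on $S'$ is the mean product of these factors over $S'$, in the process where agreement on $S'$ is forced. In that process every other node still agrees with conditional probability at most $2/3$. Expanding the product bounds its mean by
$$2^{-k_0}\big(1+\tfrac13(2/3)^h\big)^{k_0}\le\frac2{m\Lambda}.$$
A union bound over the training records finishes this case.

*Case 2: $2^k\le m\Lambda$.* Here $m\ge\Lambda^{120}$ and $k\le\Lambda$. For a set $F$, pair off consecutive records within each class of $\Pi_F$ on $[n]$. Let $\alpha_i(F)$ be the fraction of these pairs that agree on $X_i$. Say that $F$ *certifies* $X_i$ if it has at least $n/(40\Lambda)$ pairs and $\alpha_i(F)\ge0.65$.

The algorithm tries every initial set $A$ of $4j$ nodes. For each node outside $A$, it runs Procedure 1 with all $j$-element seeds in $A$. If an output certifies the node, the node receives its lowest-scoring output as parents and is added to $A$. This repeats until no node can be added. Initial and leftover nodes receive $\bot$. Among the resulting acyclic networks, the algorithm returns the one of least total score $L_{[n]}$, with tables given by Equation 1. It takes time $mN^{O(\log\Lambda)}$.

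Except with probability $O(\Lambda^{-3})$, the following three properties hold for all nodes $X_i$ beyond position $4j$.

(i) *The node has a good seed, and Theorem 1 succeeds with its non-descendants as features.* In position $t$, put $s=\min(t-1,k)\ge4j$. The in-degree stochastically dominates a binomial$(s,1/2)$ variable, because $\binom{t-1}{l}/\binom sl$ is nondecreasing in $l$. So it is at least $s/4$ except with probability $e^{-s/8}$. Divide the parents into consecutive sets of size $j$. By the conditional form of Lemma 1, Equation 7 applies to each set given the earlier ones. All fail with probability at most $\Lambda^{-8\lfloor s/(4j)\rfloor}\le e^{-s/304}$. These bounds, and the failure probabilities in Theorem 1, sum over $t$ to $O(\Lambda^{-3})$.

(ii) *At least $n/(12\Lambda)$ records lie in non-singleton blocks.* Fix the network. There are at most $2n\Lambda$ parent configurations, so those of probability at least $1/(4n\Lambda)$ carry half the mass. The expected count is therefore at least $n/(10\Lambda)$. Changing one record moves the count by at most two, and McDiarmid's inequality applies.

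(iii) *For every set $F$ of at most $\Lambda^5$ non-descendants with at least $n/(40\Lambda)$ pairs,*
$$\big|\alpha_i(F)-\tfrac12-\tfrac16\beta_i(F)\big|\le0.005,$$
*where $\beta_i(F)$ is the fraction of pairs that agree on $S_i$.* Given the non-descendant columns, $\frac12+\frac16\beta_i(F)$ is the mean of $\alpha_i(F)$. Blocks are independent, and block $B$ affects at most $|B|$ pairs. A good seed implies $\sum_B|B|^2\le n^2\Lambda^{-110}$. McDiarmid's inequality gives failure probability $e^{-\Omega(\Lambda^{108})}$, which permits a union bound over $i$ and $F$.

Consider the run that starts from the true first $4j$ nodes. We show by induction that $A$ contains the parents of all its members. While this holds, $A$ contains no descendant of any node outside $A$.

Suppose $X_i\notin A$ has a parent $X_l\notin A$. For any output $F$ with enough pairs, (iii) gives $\beta_i(F)\le\alpha_l(F)\le0.672$, and then $\alpha_i(F)<0.62$. So $X_i$ is not added, which proves the induction step.

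Suppose instead that $S_i\subseteq A$. By (i), some output $F$ has the same partition as $S_i$ outside $3\Lambda^{-3}n$ records. By (ii), it has at least $\frac13(n/(12\Lambda)-6\Lambda^{-3}n)\ge n/(40\Lambda)$ pairs. Hence $\beta_i(F)\ge1-120\Lambda^{-2}$, and $F$ certifies $X_i$ by (iii).

This run therefore adds every node, each with a score satisfying Equation 8. The initial nodes cost at most $4jn\log2$ in total. Summing Lemma 3, whose proof did not use the ordering, over the nodes gives excess risk $O(N/\Lambda)$. $\square$

## 4. Lower Bounds

Both lower bounds use one binary child with $\nu$ candidate parents, whose values $x^a\in\{\pm1\}^\nu$ are uniform and independent across $M$ records. The parent set $S$ is a uniform $k$-subset. The child $y_a\in\{\pm1\}$ has mean $f(x^a)$, where $f$ has independent uniform $[-1,1]$ values on the configurations of $S$. We assume
$$\nu^{-1/10}\le\delta\le1,\qquad k\le\log_2\nu,\qquad2\le M\le\delta2^k,$$
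and put $d=\log(\delta^{-2}\log\nu)$.

Let $P$ be the law of the data, and let $E_0$ denote expectation under uniform signs. The density of $P$ relative to uniform signs is
$$H=E_f\prod_a\big(1+y_af(x^a)\big).$$
Write $H_S$ for the density given $S$, and $\hat f(T)$ for the Fourier coefficients of $f$. The part of $H$ involving no feature is $H_\emptyset=E_f\prod_a(1+y_a\hat f(\emptyset))$. It is the density of a law $P_\emptyset$ under which the child is independent of the features.

### 4.1 A Second-Moment Estimate

Call a monomial in the data *simple* if it involves at most $d$ features or has degree at most $d\log\nu$. The next calculation follows the low-degree method (Hopkins, 2018; Kunisky et al., 2019).

**Lemma 4** *For large $\nu$, the squared coefficients of $H-H_\emptyset$ on simple monomials sum to at most $\nu^{-1/3}$. If $k\le d$, then also $E_0H_S^2\le\nu^{1/16}$.*

**Proof:** Only monomials $\prod_{a\in I}\big(y_a\prod_{i\in T_a}x_i^a\big)$ have nonzero coefficients. With $J=\bigcup_aT_a$, the coefficient is
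$$P(J\subseteq S)\;E\Big[\prod_{a\in I}\hat f(T_a)\,\Big|\,J\subseteq S\Big].$$
Fix $J$ of size $l$, and let $\rho\in(0,1]$. Sum the square of the second factor, weighted by $\rho^{\text{degree}}$, over monomials whose features lie in $J$. With $f,f'$ independent given a fixed $S\supseteq J$, the sum is
$$E\Big(1+\sum_{T\subseteq J}\rho^{1+|T|}\hat f(T)\hat f'(T)\Big)^M\le E\exp\Big(\sum_{T\subseteq J}\tau_T\hat f(T)\hat f'(T)\Big),\tag{9}$$
where $\tau_T=M\rho^{1+|T|}$. The inequality holds because the inner sum on the left is $\rho$ times a correlation of functions bounded by one, so it is at least $-1$.

Put $v=2^{-k}/3$. Parseval's identity and $\sinh(t)/t\le e^{t^2/6}$ give $E\exp(\sum_Tt_T\hat f(T))\le\exp(v\sum_Tt_T^2/2)$. We may therefore replace first the $\hat f'(T)$, and then the $\hat f(T)$, by independent centered Gaussians of variance $v$. Since $v\tau_T\le\delta\rho^{|T|}/3$, Equation 9 is at most
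$$\prod_{T\subseteq J}(1-v^2\tau_T^2)^{-1/2}\le\exp\big(\delta^2(1+\rho^2)^l/16\big).$$
For $l\ge1$, choose $\rho^2=\min(1,d/l)$. The last bound is then at most $\exp(\delta^2e^d/16)=\nu^{1/16}$. Taking $J=S$ proves the second claim.

A simple monomial with exactly $l$ features has $\rho^{-\text{degree}}\le\nu^{l/2}$. Also $P(J\subseteq S)\le(k/\nu)^l$, and there are at most $\nu^l$ sets $J$. The required sum is thus at most $\nu^{1/16}\sum_{l\ge1}(k^2/\sqrt\nu)^l\le\nu^{-1/3}$. $\square$

### 4.2 Black-Box Structure Priors

**Theorem 4** *Let $N$ be large and $N^{-1/10}\le\varepsilon\le1/200$. Suppose an algorithm accesses the structure prior only by evaluating the $p_i$, and achieves $E\,\mathrm{KL}(P(\cdot\mid D)\|Q)\le\varepsilon N$ for every modular prior. Then for some $m\le\varepsilon^{-1}\log N$, it needs $N^{\Omega(\log(\varepsilon^{-1}\log N))}$ evaluations in the worst case.*

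**Proof:** Take $\nu=\lfloor N/3\rfloor$, $\delta=200\varepsilon$, $k=\lfloor d\rfloor$ and $m+1=M=\lfloor\delta2^k\rfloor$. Then $M\to\infty$ and $M\le\delta^{-1}\log\nu$.

Use three levels of binary nodes. The top level has $N-2\nu$ roots. Each of the $\nu$ middle nodes has all roots as parents. Each of the $\nu$ bottom nodes has a prior concentrated on a secret $k$-subset of the middle level, and the secrets are chosen independently and uniformly. By Lemma 1, the records are distinct on the roots except with exponentially small probability. On that event, each bottom node is an instance of the model above.

Measure a predictor's *gain* at a bottom node by $\log2$ minus its risk. The model average is the oracle. Exactly one training record shares the test record's parent configuration with probability at least $(1-o(1))\delta/e$. The oracle then gains $\frac23\log\frac43+\frac13\log\frac23>0.056$, and for any other count its expected gain is nonnegative. Its gain is thus at least $\delta/50$.

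Suppose the algorithm makes at most $t=\nu^{k/2}$ evaluations. Consider a modified run in which all evaluations of bottom priors return zero, and which outputs the uniform distribution if it exceeds this budget or fails. For a fixed bottom node, given the middle columns, the other columns serve only as independent randomness. By Cauchy–Schwarz and Lemma 4, this run queries the node's secret with probability at most
$$\Big(t\,\nu^{1/16}\Big/\tbinom\nu k\Big)^{1/2}=\nu^{-\omega(1)}.$$
The real and modified runs therefore coincide except with probability $\nu^{-\omega(1)}$.

Factor the output along a total order extending the levels. Write the modified run's prediction for the node as $(1+yg)/2$, with $|g|\le1$. Then
$$\log(1+yg)\le\psi:=yg-g^2/4,\qquad|\psi|\le5/4.$$
Under $P_\emptyset$, we have $E\psi=E[\hat f(\emptyset)g-g^2/4]\le E\hat f(\emptyset)^2\le2^{-k}$. Since $k\le d$, all monomials of $H$ are simple, so $E_0|H-H_\emptyset|\le\nu^{-1/6}$. The real run therefore gains at most $2^{-k}+O(\nu^{-1/6})=o(\delta)$.

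By the chain rule, its expected divergence, averaged over the secrets, is at least $(1-o(1))\nu\delta/50>\varepsilon N$. Some choice of secrets violates the guarantee. $\square$

### 4.3 An Explicit Prior

Theorem 4 hides the parents in the prior. The same exponent appears when nothing is hidden. Let each bottom node choose $k=\lfloor\log_2\nu\rfloor$ parents uniformly, take $\delta=1$ and $M=2^k$, and train on half the records. The oracle has constant gain, as in the last proof. By Theorem 2, so does the model average, and hence so does any sufficiently accurate approximation. Checking such a predictor on the other half distinguishes $P$ from $P_\emptyset$ with constant advantage. The next theorem shows that simple monomials do not separate these laws.

**Theorem 5** *Under the assumptions at the start of this section, for large $\nu$, every linear combination $g$ of simple monomials satisfies*
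$$|E_Pg-E_{P_\emptyset}g|\le2\nu^{-1/6}\sqrt{\mathrm{Var}_{P_\emptyset}(g)}.$$

**Proof:** By the symmetry of $\hat f(\emptyset)$ and the inequality of arithmetic and geometric means,
$$H_\emptyset\ge E\big(1-\hat f(\emptyset)^2\big)^{M/2}\ge1-\tfrac M2\cdot\tfrac{2^{-k}}3\ge\tfrac56 .$$
Center $g$ under $P_\emptyset$. Then $E_0g^2\le\frac65\mathrm{Var}_{P_\emptyset}(g)$. Apply Cauchy–Schwarz and Lemma 4 to $E_0[g(H-H_\emptyset)]$. $\square$

The theorem covers every sum of arbitrary scores of parent sets of size at most $d$, including the marginal likelihood of an average with in-degree bound $d$. It is evidence that the explicit problem needs time $N^{\Omega(\log\log N)}$. It is not a proof of that, since low-degree predictions can fail (Buhai et al., 2025).

## 5. Discussion

On data drawn from the prior, predictive model averaging under an ordering needs neither an in-degree bound nor a dense summary network. For polynomial sample sizes and a black-box modular prior, Theorems 2 and 4 determine its worst-case cost over priors as $N^{\Theta(\log(\varepsilon^{-1}\log N))}$, throughout the range of $\varepsilon$ in Theorem 4. They also support the design of Dash and Cooper (2004), in which small parent sets are enumerated and then assembled into larger ones, although our rule for assembling them is different.

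The results have four main limitations. The constants make the algorithm impractical as stated. The guarantees average over the tables and do not cover adversarial ones, such as noisy parities. The error is additive per variable, and fast evaluation is guaranteed only for complete cases. Finally, Lemma 1 relies on the K2 prior; under the BDeu prior, large tables are nearly deterministic and the lemma fails.

Two questions remain open. One is whether the ordering can be removed for arbitrary structures, where nodes with few parents do not supply enough table rows for the certificate of Theorem 3. The other is whether the barrier of Theorem 5 follows from a standard hardness assumption.

## References

H. Almuallim and T. G. Dietterich. Learning Boolean concepts in the presence of many irrelevant features. *Artificial Intelligence*, 69, 1994.

A. Bhattacharyya, S. Gayen, P. George John, S. Sen, and N. V. Vinodchandran. Distribution learning meets graph structure sampling. arXiv:2405.07914, 2024.

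A. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97, 1997.

R.-D. Buhai, J.-T. Hsieh, A. Jain, and P. K. Kothari. The quasi-polynomial low-degree conjecture is false. Preprint, 2025.

W. Buntine. Theory refinement on Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1991.

G. Chandrasekaran and A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106, 2019.

G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9, 1992.

D. Dash and G. F. Cooper. Model averaging for prediction with discrete Bayesian networks. *Journal of Machine Learning Research*, 5:1177–1203, 2004.

N. Friedman and D. Koller. Being Bayesian about network structure. *Machine Learning*, 50, 2003.

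T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36, 1988.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

S. Hopkins. *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell University, 2018.

J. C. Jackson and R. A. Servedio. Learning random log-depth decision trees under the uniform distribution. *SIAM Journal on Computing*, 34, 2005.

A. T. Kalai and S.-H. Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933, 2008.

M. Koivisto and K. Sood. Exact Bayesian structure discovery in Bayesian networks. *Journal of Machine Learning Research*, 5, 2004.

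D. Kunisky, A. S. Wein, and A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

Z. A. Liao, C. Sharma, J. Cussens, and P. van Beek. Finding all Bayesian network structures within a factor of optimal. arXiv:1811.05039, 2018.

D. Madigan and A. E. Raftery. Model selection and accounting for model uncertainty in graphical models using Occam's window. *Journal of the American Statistical Association*, 89, 1994.

D. Madigan and J. York. Bayesian graphical models for discrete data. *International Statistical Review*, 63, 1995.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

E. Mossel, R. O'Donnell, and R. A. Servedio. Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences*, 69, 2004.

G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62, 2015.

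G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
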